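# Length-Free Generation Guarantees for Time Series Autoencoders from Polynomially Many Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variable models are often asked to generate long time series after seeing only a few of them. Existing guarantees for this task deteriorate with the trajectory length, contain a term that does not vanish with the sample size, or require the dynamics to forget their past. We show that all three restrictions can be removed. Consider any state space model in which consecutive latent states have $\chi^2$-dependence at most $B$. Its law can be learned to per-step Wasserstein error $\varepsilon$ from a number of trajectories that is polynomial in $B$, $1/\varepsilon$ and the covering number of one observation, and independent of the length. The latent space and the emissions are arbitrary, the kernels may change at every step, and no mixing or identifiability is assumed. In particular, the result covers every time-inhomogeneous hidden Markov model with $B$ states. The estimator is a hierarchical autoencoder with Markovian encoders. If $\chi^2$-dependence is replaced by Shannon information, exponentially many trajectories become necessary.

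## 1 Introduction

Sequential Variational Autoencoders (VAEs) are used to simulate whole trajectories, such as a year of electricity demand or the history of a patient. The length $T$ of these trajectories can be far larger than their number $n$. Their dynamics change over time, and some hidden regimes last for a few steps while others last for the entire record.

Hashimoto-Cullen et al. (2026) give PAC-Bayesian reconstruction bounds for such models, with a stability term that is bounded uniformly in $T$. That term does not tend to zero with $n$, the decoder must be fixed independently of the data, and the generated trajectories are not controlled. Their work raises a more basic question: **can a sequential latent variable model be learned, as a generator, from a polynomial number of trajectories that does not depend on their length?**

There are three obstacles. A time-inhomogeneous model has at least of order $T$ free parameters. Its states need not be identifiable, so its transitions cannot be estimated by counting. Finally, without mixing, a good per-step likelihood does not imply good samples. For example, two different mixtures of the all-zero and all-one trajectories have per-step Kullback–Leibler divergence $O(1/T)$, while their per-step Wasserstein distance is constant. The answer is nevertheless positive.

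**Contributions.**

- We prove a polynomial, length-free sample complexity for all state space models with bounded $\chi^2$-dependence between consecutive states (Theorem 1). To our knowledge, this is new even for finite hidden Markov models.
- We deduce a reconstruction guarantee that vanishes with $n$ and holds for encoders and decoders of any capacity, trained on the same data (Corollary 2).
- We show that a bound on Shannon information cannot give a polynomial guarantee (Proposition 3).

**Outline.** Section 2 reviews earlier work. Section 3 states the results and constructs the estimator, and Section 4 discusses limitations. The remaining proofs are in Appendix A.

## 2 Background and Related Works

We write $[T]=\{1,\dots,T\}$, $\mathrm{TV}$ for total variation distance and $\mathrm{MI}$ for mutual information. The letter $c$ denotes a universal constant whose value may change. Observations lie in a metric space $(\mathsf X,d)$ of diameter at most one. The per-step Wasserstein distance between laws on $\mathsf X^T$ is

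$$\overline W(P,Q)=\inf\mathbb E\,\bar d(X,X'),\qquad \bar d(x,x')=\frac1T\sum_{t=1}^Td(x_t,x'_t),$$

where the infimum is over couplings. For the discrete metric this is Ornstein's $\bar d$-distance.

If $(V,V')$ has density $r$ with respect to the product of its marginals, we set

$$R(V,V')=\mathbb E\,r(V,V')=1+\chi^2(P_{V,V'}\,\|\,P_V\otimes P_{V'}),$$

and otherwise $R=\infty$. Conditional dependence is measured by

$$\mathrm{dep}(V;V'\mid W)=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(V\mid V',W),\mathrm{Law}(V\mid W)\big).$$

By Pinsker's inequality, this is at most $\sqrt{\mathrm{MI}(V;V'\mid W)/2}$.

**Guarantees for Variational Autoencoders.** Chérief-Abdellatif et al. (2022) and Mbacke et al. (2023) prove PAC-Bayesian bounds for static data, and the latter also bound the generation error. Hashimoto-Cullen et al. (2026) extend the reconstruction bounds to Markovian encoders. For state space models, Gassiat and Le Corff (2023) obtain a Kullback–Leibler oracle inequality. Its remainder is of order $d_*T^3/n$ up to logarithms, where $d_*$ is the number of parameters, and it assumes two-sided bounds on the transition kernels.

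**Learning dependent data in transport distance.** Talata (2013) estimates stationary processes in $\bar d$ under non-nullness and continuity conditions. Rouzé and Stilck França (2021) learn Gibbs states from polylogarithmically many samples, given a transport inequality. Bartl and Eckstein (2025) treat fully observed graphical models with Lipschitz kernels, with constants that track how errors propagate along the graph.

For hidden Markov models, Hsu et al. (2012) assume homogeneity and rank conditions. Sharan et al. (2018) show that short windows predict the next observation well on average, without mixing. This does not control generation, where one error can alter the rest of the trajectory.

**Tools.** We use the sequential coupling of Marton (1986), the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), Maurey's empirical method (Pisier, 1981), soft covering (Han and Verdú, 1993), and martingale jump counting in the spirit of Lépingle (1976). Describing a block as a mixture of concentrated measures is inspired by Austin (2018). The idea of a hierarchy with bounded depth and unbounded branching comes from the factorisation forests of Simon (1990).

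## 3 Length-Free Bounds on Generating Time Series

Let $Z_{1:T}$ be a Markov chain on standard Borel spaces. Given the chain, the observations $X_t$ are independent, and the law of $X_t$ depends only on $t$ and $Z_t$. All kernels are unknown and may vary arbitrarily with $t$. We observe independent trajectories from the law $\mathcal D$ of $X_{1:T}$, and make one assumption, with $B\ge1$.

**H1.** For all $2\le t\le T$, $R(Z_{t-1},Z_t)\le B$.

H1 holds whenever the transition density $p_t(z,z')$ is at most $B$ with respect to some probability measure $\nu_t$. Indeed, if $\bar p_t$ is the density of $Z_t$, then

$$R(Z_{t-1},Z_t)=\int\frac{\mathbb E\,p_t(Z_{t-1},z')^2}{\bar p_t(z')}\,\nu_t(\mathrm dz')\le B.$$

This is only the upper half of the usual strong mixing condition. It covers the following settings.

- **Discrete latent states.** Every chain with $B$ states satisfies H1, with $\nu_t$ uniform. Transitions may be zero or deterministic.
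- **Deep Gaussian transitions.** Gaussian kernels have an integrable envelope when their means are bounded and their covariance eigenvalues are bounded above and below. The constant $B$ depends on these bounds and on the latent dimension, but not on the size of the networks.

**Theorem 1.** *Let $\varepsilon,\eta\in(0,1/2)$, and suppose that $\mathsf X$ is covered by $A$ balls of radius $\varepsilon/2$. For every $T$ there is an estimator $\widehat{\mathcal D}$, using at most*

$$(AB/\varepsilon)^{c}\log(1/\eta)$$

*trajectories, such that for every model satisfying H1,*

$$\mathbb P\big(\overline W(\mathcal D,\widehat{\mathcal D})\le\varepsilon\big)\ge1-\eta .$$

The proof closes this section. The theorem has no analogue in total variation, where even $T$ independent biased coins require order $T$ trajectories. The empirical measure does not achieve the bound either. For fair coins its error is at least $1/2-\sqrt{\log n/(2T)}$, by Hoeffding's maximal inequality.

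**Application to reconstruction.** For an encoder $q_\phi$ and a reconstruction loss $\ell_\theta$, let $r_{\phi,\theta}(x)=\mathbb E_{z\sim q_\phi(\cdot\mid x)}\ell_\theta(z,x)$.

**Corollary 2.** *On the event of Theorem 1, simultaneously for all $L$ and all $(\phi,\theta)$ such that $r_{\phi,\theta}$ is $L$-Lipschitz for $\bar d$,*

$$\big|\mathbb E_{\mathcal D}\,r_{\phi,\theta}-\mathbb E_{\widehat{\mathcal D}}\,r_{\phi,\theta}\big|\le L\varepsilon .$$

*Proof.* Integrate the Lipschitz inequality against a coupling of $\mathcal D$ and $\widehat{\mathcal D}$, and take the infimum. ∎

Consider the setting of Hashimoto-Cullen et al. (2026, Proposition 3), with encoder sensitivity $C$, loss bound $M$ and contraction coefficient $\rho$. Suppose that their distances are $\mathrm d_t(x,x')=d(x_t,x'_t)$ and that the per-step losses $\ell_{\theta,t}(z_t,x_t)$ are $L_0$-Lipschitz in $x_t$. Their Corollary 7 then gives $L=L_0+CM/(1-\rho)$. Under H1, evaluating the risk on $\widehat{\mathcal D}$ therefore multiplies their non-vanishing constant by $\varepsilon$. It also removes the Kullback–Leibler term and allows a trained decoder.

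**Role of the assumption.** H1 implies $\mathrm{MI}(Z_{t-1};Z_t)\le\log B$. This consequence alone is not enough for Theorem 1.

**Proposition 3.** *Let $\mathsf X=\{0,1\}$, let $B\ge2$ be an integer and let $\varepsilon\le1/10$. Suppose that, for every $T$, $n$ trajectories suffice to achieve $\mathbb E\,\overline W\le\varepsilon$ uniformly over a class of models.*

1. *For the class defined by H1, $n>(B-1)/(20\varepsilon)$.*
2. *For the class defined by $\max_t\mathrm{MI}(Z_{t-1};Z_t)\le\log B$, $n>\lfloor(B/2)^{1/(10\varepsilon)}\rfloor/(20\varepsilon)$.*

*Proof.* See Appendix A.5. ∎

**Construction of a hierarchical autoencoder.** The estimator repeatedly merges time intervals. Each interval carries a short code that retains what matters for its dependence on the rest of the trajectory. The decoder regenerates the remaining randomness.

From now on, $\mathsf X$ has $A$ letters and the discrete metric. Fix an integer $g\ge\max(B,200)$ and set

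$$m=g^4,\quad q=8g^4m^2,\quad \tau=\frac1g,\quad \delta=\sqrt{\frac{\log g}{g}},\quad \Lambda=4\log g,\quad D=\lceil3B+\Lambda\rceil .$$

Note that $30\tau\le\delta$. Let $N(r,u)=\lceil AB^2(9r/u)^6\rceil$, $N=N(m,\tau)$ and $\beta=\tau/m$.

*Blocks and codes.* A **node** is an integer interval $(im^j,(i+1)m^j]$ contained in $[T]$. For $j\ge1$ it has $m$ children. Maximal nodes are **roots**.

We maintain a partition of $[T]$ into nodes, called **blocks**. A node is **open** if it strictly contains a block. Each block $I$ has a randomised encoder from $X_I$ to a code

$$Y_I\in\mathsf Y=\mathsf X\sqcup[N]^m\sqcup\{*\},$$

and a randomised decoder from $\mathsf Y$ to $\mathsf X^I$. Different blocks use independent randomness.

Let $\mathbb M$ be the set of $N\times N$ matrices whose entries are integer powers of $e^\beta$ lying in $[\beta/2,N^2]$. Let $\mathrm{Gibbs}(M_{1:m})$ be the Markov law on $[N]^m$ proportional to $\prod_iM_i(s_{i-1},s_i)$, with $s_0=1$. An encoder is **admissible** if it has one of two forms:

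- it is the identity on a singleton block;
- it draws $Y_I\sim\mathrm{Gibbs}(M_{1:m})$, where each $M_i\in\mathbb M$ is obtained from the observations in the $i$th child of $I$, by independent kernels.

Admissible codes take exponentially many values. Their joint laws can still be learned from polynomially many trajectories, whatever computations took place inside the children.

**Proposition 4.** *There are $n_0\le(Ag)^c$ and a map $\mathrm{Est}$ from $(\mathsf Y^q)^{n_0}$ to laws on $\mathsf Y^q$, depending only on $A,B,g$, with the following property under H1. Take any partition with admissible encoders, and any list of $q$ entries, each a block code or the constant $*$, with repetitions allowed. From $n_0$ independent copies of the list, $\mathrm{Est}$ estimates its law with expected total variation error at most $\tau$.*

*Proof.* See Appendix A.1. ∎

A **batch** consists of $n_0$ fresh encoded trajectories. Every estimated law below is produced by $\mathrm{Est}$, after padding the list with $*$.

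*Units.* Scan the blocks from left to right, closing a **segment** as soon as it contains an open node. The last segment may be incomplete.

Each segment has at most $2m$ blocks of any given length. To see this, remove its last block. The remaining run contains no open node, so the $m$-adic parent of each of its blocks sticks out of it. At each length there are at most two such parents, each contributing at most $m-1$ blocks.

Number the segments, and choose the residue class modulo $g$ with the least total length. Its segments are **buffers**. The maximal runs of other segments are **units**.

In a unit $U$, **retain** the blocks of length at least $|U|/(4g^2m)$, and let $Y_U$ be the list of their codes. There are at most $4g^2m$ retained blocks. Summing a geometric series, the other blocks of $U$ have total length at most $|U|/g$. Thus

$$\text{buffers and non-retained blocks have total length at most }2\tau T.\tag{1}$$

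A unit has **grade** $j$ if $2^j\le|U|<2^{j+1}$. Order the units by decreasing grade, then from left to right, and denote this order by $\prec$. For each $j$, list the units of grade at least $j$ from left to right. Cut this list into consecutive **$j$-groups** of $g$ units, the last possibly smaller. If $U$ has grade $j$, let $\mathrm{pa}(U)$ consist of the members of its $j$-group that precede it under $\prec$.

*Scores.* Relative to a node $J$, a unit of grade $j$ is **light** if $2^j\le|J|/g^2$, and **heavy** otherwise. Let $\mathcal U(J)$ be the set of light units $U$ such that $U$ and all members of $\mathrm{pa}(U)$ lie in $J$.

A **random unit** of $J$ equals $U\in\mathcal U(J)$ with probability $|U|/|J|$. With the remaining probability it is void, and its code is constant. The list of **anchors** $\mathcal A$ consists of $a$ independent random units, where $a$ is uniform on $\{0,\dots,g-1\}$. With $U$ a further independent random unit, define

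$$s(J)=\mathbb E_{U,\mathcal A}\ \mathrm{dep}\big(Y_U;Y_{\mathrm{pa}(U)}\mid Y_{\mathcal A}\big).$$

A small score means that the anchors explain the dependence between nearby units. One batch gives a plug-in estimate of $s(J)$, by estimating the law of $(Y_U,Y_{\mathrm{pa}(U)},Y_{\mathcal A})$ for each $(U,\mathcal A)$. Let $\hat s(J)$ be the average of these estimates over $n_1$ batches, where $n_1\le(Ag)^c$ is fixed in Lemma 10.

*Pinning a node.* Let $J$ be a node that is a union of blocks, and draw its anchors once and for all. Its **summary** $V_J$ consists of $Y_{\mathcal A}$ and the codes of the retained blocks in $J$ that belong to heavy units. At most $g^2+2$ heavy units meet $J$, so $V_J$ contains at most $q/m$ codes.

To decode a summary, copy the heavy codes. Draw the lists $Y_U$, $U\in\mathcal U(J)$, independently from their estimated conditional laws given $Y_{\mathcal A}$. Set all other codes in $J$ to $*$.

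*Compressing a node.* An **$N$-chain** is a law on finite-valued tuples of the form

$$v_{1:r}\longmapsto\sum_{s_{1:r}\in[N]^r}\prod_{i=1}^rM_i^{v_i}(s_{i-1},s_i),\qquad s_0=1,$$

where the matrices are nonnegative and each $\sum_vM_i^v$ is stochastic.

Let $V=(V_1,\dots,V_m)$ be the summaries of the children of a node $K$. Choose an $N$-chain closest in total variation to the estimated law of $V$. Let $\bar M_i^v$ be the average entry of $M_i^v$, and replace each entry $e$ of $M_i^v$ by $(1-\beta)e+\beta\bar M_i^v$. The result is again an $N$-chain. Write $Q$ for its joint law of states and outputs.

The entries of $M_i^v/\bar M_i^v$ now lie in $[\beta,N^2]$. Round them down to obtain $\widetilde M_i^v\in\mathbb M$, using the all-ones matrix if $\bar M_i^v=0$. The new code is

$$Y_K\sim\mathrm{Gibbs}\big(\widetilde M_1^{V_1},\dots,\widetilde M_m^{V_m}\big).$$

This encoder is admissible. To decode a path $s_{1:m}$, draw the $V_i$ independently from $Q(\cdot\mid s_{i-1},s_i)$, decode these summaries, and apply the previous block decoders.

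> **Algorithm 1: hierarchical autoencoder.**
>
> Start from singleton blocks with identity encoders and decoders.
>
> For stages $k=D,D-1,\dots,1$:
>
> 1. Form the units, and compute all scores $\hat s(J)$ from $n_1$ batches.
> 2. Accept an open node if the average of $\hat s$ over its children is at most $2\delta$.
> 3. Take one further batch. For each maximal accepted node $K$, pin its children, compress $K$, and make $K$ a block.
>
> From a final batch, estimate the joint law of the codes of the blocks of length at least $T/m^2$. This is the **prior**.
>
> To sample from $\widehat{\mathcal D}$, draw from the prior, set the other codes to $*$, and decode.

Let $\Delta$ be the $\overline W$-distance between $\mathcal D$ and the law obtained by encoding and then decoding a fresh trajectory. Initially $\Delta=0$. The next result shows that errors add across stages and are not amplified.

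**Proposition 5.** *Under H1, each stage increases $\mathbb E\Delta$ by at most $6\delta$.*

*Proof.* See Appendix A.3. ∎

A single stage can merge across arbitrarily many time scales. Roughly speaking, merging stops only where a singular value of the latent transition operator falls from near one to near zero. Under H1 this happens at most $D$ times as an interval grows.

**Proposition 6.** *Under H1, after the last stage, the roots that are not blocks have expected total length at most $\tau T$.*

*Proof.* See Appendix A.4. ∎

**Proof of Theorem 1.** There are at most $m-1$ roots of each length, so the roots shorter than $T/m^2$ have total length at most $T/m$. The prior involves at most $m^2\le q$ codes. Propositions 4, 5 and 6 therefore give

$$\mathbb E\,\overline W(\mathcal D,\widehat{\mathcal D})\le6D\delta+2\tau+1/m\le7D\delta .$$

This is at most $\varepsilon/24$ for $g=\lceil c(B/\varepsilon)^3\rceil$ with $c$ large enough. The algorithm uses $D(n_1+1)n_0+n_0\le(AB/\varepsilon)^c$ trajectories.

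Repeat it independently $\lceil8\log(1/\eta)\rceil$ times. By the Markov and Hoeffding inequalities, with probability at least $1-\eta$, more than half of the outputs are within $\varepsilon/6$ of $\mathcal D$. Select an output within $\varepsilon/3$ of more than half of the outputs. On this event such an output exists, and it is within $\varepsilon/2$ of $\mathcal D$.

For a general observation space, first map each observation to the centre of a covering ball. This preserves H1 and costs at most $\varepsilon/2$. On the centres, $d$ is bounded by the discrete metric. ∎

## 4 Conclusion

State space models with bounded $\chi^2$-dependence can be learned as generators from polynomially many trajectories, however long these are. Neither mixing nor parameter sharing across time is needed.

The result concerns sample complexity only. The exponent is large and has not been optimised. Algorithm 1 uses exhaustive searches, and we make no claim about gradient training of the evidence lower bound. H1 is also an assumption on the data, whereas PAC-Bayesian bounds are distribution-free, although Proposition 3 shows that some restriction is necessary. The optimal exponent and robustness to misspecification remain open.

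## References

- T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 2018.
- D. Bartl and S. Eckstein. Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv:2510.09270, 2025.
- B.-E. Chérief-Abdellatif, Y. Shi, A. Doucet and B. Guedj. On PAC-Bayesian reconstruction guarantees for VAEs. *AISTATS*, 2022.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- É. Gassiat and S. Le Corff. Variational excess risk bound for general state space models. arXiv:2312.09607, 2023.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- C. Hashimoto-Cullen, G. Agoua, B. Guedj and S. Le Corff. PAC-Bayesian reconstruction guarantees for time series variational autoencoders. arXiv preprint, 2026.
- A. Horn. On the singular values of a product of completely continuous operators. *Proc. Natl. Acad. Sci. USA*, 1950.
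- D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*, 2012.
- D. Lépingle. La variation d'ordre $p$ des semi-martingales. *Z. Wahrsch. Verw. Gebiete*, 1976.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.
- S. D. Mbacke, F. Clerc and P. Germain. Statistical guarantees for variational autoencoders using PAC-Bayesian theory. *NeurIPS*, 2023.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- C. Rouzé and D. Stilck França. Learning quantum many-body systems from a few copies. arXiv:2107.03333, 2021.
- V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.
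- I. Simon. Factorization forests of finite height. *Theoret. Comput. Sci.*, 1990.
- Z. Talata. Divergence rates of Markov order estimators and their application to statistical estimation of stationary ergodic processes. *Bernoulli*, 2013.

**Broader Impact Statement.** These results are theoretical and involve no data or deployed system.

## A Proofs of Theoretical Results

H1 is assumed except in Appendix A.5. Within a stage we condition on all earlier stages, so the partition and its encoders are fixed. Laws of codes refer to a fresh trajectory. We begin with two standard lemmas.

**Lemma 7.**

*(a) Let $P,P'$ be joint laws with $\mathrm{TV}(P,P')\le u$. Then $\mathbb E_P\mathrm{TV}(P_{V\mid W},P'_{V\mid W})\le2u$, and the values of $\mathrm{dep}(V;V'\mid W)$ under $P$ and $P'$ differ by at most $4u$.*

*(b) Let $V$ and $O$ be obtained by independent kernels from the observations inside and outside an interval. For all functions $f,f'$,*

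$$\mathrm{MI}\big(V;O\mid f(V),f'(O)\big)\le2\log B.$$

*Proof.* (a) The first quantity equals $\mathrm{TV}(P_{V,W},P'_{V\mid W}P_W)$, which is at most $2u$ by the triangle inequality through $P'_{V,W}$. Next, $\mathrm{dep}(V;V'\mid W)=\mathrm{TV}(P_{V,V',W},P_{V\mid W}P_{V',W})$. The two arguments change by at most $u$ and $3u$ respectively.

(b) By the chain rule, the left side is at most $\mathrm{MI}(V;O)$. For the interval $[s,t]$, the chain rule and the Markov property bound this by $\mathrm{MI}(Z_{s-1};Z_s)+\mathrm{MI}(Z_t;Z_{t+1})$, omitting any term beyond the ends of $[T]$. Each term is at most $\log B$ by Jensen's inequality. ∎

**Lemma 8** (Marton's coupling). *Let $S,V_1,\dots,V_r$ be finite-valued, let $\kappa_i$ be kernels, and let $\mathcal G_i\supseteq\sigma(S,V_{<i})$. There are variables $\widetilde V_i$, conditionally independent given $S$ with laws $\kappa_i(\cdot\mid S)$, such that*

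$$\mathbb P(\widetilde V_i\ne V_i)\le\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(V_i\mid\mathcal G_i),\kappa_i(\cdot\mid S)\big).$$

*Proof.* By convexity it suffices to treat $\mathcal G_i=\sigma(S,V_{<i})$. Draw $\widetilde V_i$ from $(S,V_{\le i})$ and fresh randomness, using a maximal coupling conditionally on $\mathcal G_i$. Its law given $(S,V_{<i},\widetilde V_{<i})$ is then $\kappa_i(\cdot\mid S)$. ∎

### A.1 Proof of Proposition 4

We first discretise the latent state at a bounded number of times.

**Lemma 9.** *Let $V_1,\dots,V_r$ be finite-valued variables obtained by independent kernels from the observations in disjoint intervals $I_1<\dots<I_r$. For $u\in(0,1)$, their law is within total variation $u$ of an $N(r,u)$-chain.*

*Proof.* Applying kernels coordinatewise preserves chains. We may therefore assume that the intervals partition $[T]$ and that $V_i=X_{I_i}$.

For $i<r$, let $t_i=\max I_i$ and $\xi_i=Z_{t_i}$, and let $\pi_i$ be the law of $\xi_i$. With respect to $\bigotimes_i\pi_i$ and counting measure, $(\xi,X)$ has a density

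$$h=\prod_{i=1}^rh_i(\xi_{i-1},\xi_i,x_{I_i}),$$

where $\xi_0$ and $\xi_r$ are constants. Let $\hat\pi_i$ be independent empirical measures, each formed from $n'=N(r,u)$ draws from $\pi_i$. Let $P^{(i)}(x)$ be the integral of $h$ against $\hat\pi_1,\dots,\hat\pi_i,\pi_{i+1},\dots,\pi_{r-1}$. Thus $P^{(0)}=\mathcal D$.

Fix $i$. Put $W=(\xi_{<i},X)$, and let $L$ be the density of $(\xi_i,W)$ with respect to the product of its marginals. Moving the first $i-1$ empirical averages outside the absolute value gives, for any $H>0$,

$$\mathbb E\|P^{(i)}-P^{(i-1)}\|_1\le\mathbb E\Big|\int L(z,W)\,(\hat\pi_i-\pi_i)(\mathrm dz)\Big|\le\sqrt{H/n'}+2\,\mathbb P\big(L(\xi_i,W)>H\big).$$

The last step uses the second moment of $L\mathbf 1_{L\le H}$ and the first moment of $L\mathbf 1_{L>H}$, both under the product of the marginals.

Split $W$ into $(\xi_{<i},X_{<t_i})$, $X_{t_i}$ and $X_{>t_i}$. These three parts are independent given $\xi_i$. Hence $L=L_-L_0L_+/p(W)$, where $L_-,L_0,L_+$ are the analogous densities for $\xi_i$ and each part, and $p$ is the density of $W$ with respect to the product of its three marginals.

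Under the joint law, $L_-$, $L_0$, $L_+$ and $1/p(W)$ have means at most $B$, $A$, $B$ and $1$. Here the bounds by $B$ follow from H1 and data processing. Put $v=u/(9r)$ and $H=AB^2/v^4$. Markov's inequality gives $\mathbb P(L>H)\le4v$, and $\sqrt{H/n'}\le v$.

Summing over $i$, some realisation satisfies $\|P^{(r-1)}-\mathcal D\|_1\le u$. Its normalisation is within total variation $u$ of $\mathcal D$. Take the indices of the sampled points as states. Under the normalised product of the $h_i$, the $i$th state and output depend on the past only through the previous state. This law is therefore an $n'$-chain. ∎

*Proof of Proposition 4.* We construct a small net for all possible laws of the list.

Put its distinct blocks in time order. Their codes are generated from at most $qm$ **inputs**, each a letter or a matrix in $\mathbb M$. Let

$$u=\tau/10,\qquad N'=N(qm,u),\qquad n_2=\lceil(qmN'/u)^2\rceil.$$

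By Lemma 9, at cost $u$ we may assume that the inputs follow an $N'$-chain. Describe this chain by its transition probabilities and by the laws $\lambda_{i,a,b}$ of input $i$ given the adjacent hidden states $(a,b)$.

For one $i$ at a time, replace each $\lambda_{i,a,b}$ by an empirical measure of $n_2$ draws. To bound the effect on the codes, condition on $(a,b)$ and on all other inputs. Input $i$ still has law $\lambda_{i,a,b}$.

Suppose input $i$ is the $l$th matrix of a Gibbs code $S$. Given $(S_{l-1},S_l)$, the law of the rest of $S$ and of all other codes does not depend on this matrix. The change in the law of all the codes therefore equals the change in the law of this pair, which takes at most $N^2$ values. By Cauchy–Schwarz, its expectation is at most $N/\sqrt{n_2}$. For a letter input the bound is $\sqrt{A/n_2}$, which is smaller.

We can thus choose the replacements so that their total cost is at most $u$. Rounding the transition probabilities to multiples of $1/n_2$ costs at most $qmN'/n_2\le u$ more.

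The resulting law is specified by the types of the blocks, their positions in the list, at most $qmN'^2$ rounded probabilities, and at most $qmN'^2n_2$ elements of $\mathbb M\cup\mathsf X$. Moreover,

$$\log|\mathbb M|\le N^2\log\big(1+\beta^{-1}\log(2N^2/\beta)\big).$$

These laws therefore form a $3u$-net $\mathcal N$ that depends only on $A,B,g$ and satisfies $\log|\mathcal N|\le(Ag)^c$.

For any finite family $\mathcal N$ and any law $P$, the minimum distance estimator based on $n_0$ draws from $P$ satisfies

$$\mathbb E\,\mathrm{TV}(\widehat P,P)\le3\min_{P'\in\mathcal N}\mathrm{TV}(P',P)+c\sqrt{\log(2|\mathcal N|)/n_0}$$

(Devroye and Lugosi, 2001, Chapters 6–7). Choose $n_0$ so that the last term is at most $u$. ∎

### A.2 Estimating the scores at all scales

A union bound over scales would make $n_1$ depend on $T$. We avoid it by showing that the estimated score has few significant changes along a typical chain of nodes.

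**Lemma 10.** *Let $\gamma=g^{-20D}$, and let $\Xi$ be the union of the nodes $J$ with $|\hat s(J)-s(J)|>12\tau$. For some $n_1\le(Ag)^c$ depending only on $A,B,g$, we have $\mathbb E|\Xi|\le2\gamma T$.*

*Proof.* Let $f(J)\in[0,1]$ be the estimate from one batch. Proposition 4 and Lemma 7(a) give $|\mathbb Ef(J)-s(J)|\le4\tau$.

Define the **record** of a unit $U$ as the values of $(Y_U,Y_{\mathrm{pa}(U)})$ on the batch, padded to a fixed format. There are at most $L=|\mathsf Y|^{qn_0}$ possible records. Let $\nu_J(y)$ be the probability that a random unit of $J$ is non-void and has record $y$.

Since $\mathrm{Est}$ is one fixed map, $f(J)$ is the expectation of a fixed $[0,1]$-valued function of at most $g$ independent records drawn from $\nu_J$, completed by the void record. Hence

$$|f(J)-f(J')|\le g\sqrt L\,\|\nu_J-\nu_{J'}\|_2.\tag{2}$$

Fix the batch. Draw $t$ uniformly from $[T]$, and let $J_0\supset J_1\supset\cdots$ be the nodes containing $t$. The sets $\mathcal U(\cdot)$ of the children of $J$ are disjoint subsets of $\mathcal U(J)$. Thus $\nu_{J_j}$ is a coordinatewise supermartingale.

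Let $u=\tau/(g\sqrt L)$. Declare a **jump** whenever this process is more than $u$ away in $\ell_2$ from its value at the previous jump, or from its initial value if there has been none. The function $\Phi(\nu)=\sum_y(2\nu(y)-\nu(y)^2)$ lies in $[0,2]$ and satisfies

$$\Phi(\nu')=\Phi(\nu)+\langle2-2\nu,\nu'-\nu\rangle-\|\nu'-\nu\|_2^2 .$$

Between bounded stopping times, the middle term has nonpositive expectation. The number of jumps, averaged over $t$, is therefore at most $2/u^2$.

Now let the batch be random. For all but a fraction $\gamma$ of the times $t$, the expected number of jumps is at most $H=2/(u^2\gamma)$. Fix such a $t$. Split the indices $j$ greedily into consecutive pieces, each having at most $\tau$ expected jumps after its first index. There are at most $1+H/\tau$ pieces. Choose

$$n_1=\big\lceil\tau^{-2}\log\big(3(1+H/\tau)/\gamma\big)\big\rceil\le(Ag)^c .$$

By Hoeffding's inequality, with probability at least $1-\gamma$, the following hold for every piece:

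- at its first index, $\hat s$ is within $\tau$ of $\mathbb Ef$;
- at most $2\tau n_1$ batches have a jump within the piece after its first index.

By (2), a batch without such a jump stays within $2\tau$ of its first value on the piece. So $\hat s$ moves by at most $4\tau$ from its first value, and $\mathbb Ef$ moves by at most $3\tau$. It follows that $|\hat s-s|\le(1+4+3+4)\tau$ at every node containing $t$. Thus $\mathbb P(t\in\Xi)\le\gamma$ for these $t$, and summing over $t$ proves the lemma. ∎

### A.3 Proof of Proposition 5

Decoders act independently on blocks. A coupling of two code vectors therefore yields a coupling of the decoded trajectories that agrees on every block where the codes agree. The same holds for summaries. By the triangle inequality, it suffices to bound the expected length of disagreement caused by pinning and by compression separately.

**Pinning.** Let $J$ be a child of a maximal accepted node, and fix its anchors.

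Suppose a light unit of grade $j$ meets $J$ but is not in $\mathcal U(J)$. Then the interval spanned by its $j$-group crosses an end of $J$. There are at most two such groups for each $j$, so these units have total length at most

$$2g\sum_{2^j\le|J|/g^2}2^{j+1}\le8\tau|J|.\tag{3}$$

Apply Lemma 8 to all the lists $Y_U$ to be regenerated, ordered first by $J$ and then by $\prec$. Here $S$ consists of all summaries and all untouched codes. For $U\in\mathcal U(J)$, let $\mathcal G_U$ be generated by $Y_{\mathcal A}$, all codes outside $J$, and all $Y_{U'}$ with $U'\prec U$. This $\sigma$-field contains $\sigma(S)$, because heavy units precede light ones.

Set $\iota_U=\mathrm{MI}(Y_U;\mathcal G_U\mid Y_{\mathrm{pa}(U)},Y_{\mathcal A})$. By Pinsker's inequality, Proposition 4 and Lemma 7(a), the disagreement probability on $U$, averaged over the fitting batch, is at most

$$\sqrt{\iota_U/2}+\mathrm{dep}(Y_U;Y_{\mathrm{pa}(U)}\mid Y_{\mathcal A})+2\tau.\tag{4}$$

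Consider a $j$-group that has members of grade $j$ in $\mathcal U(J)$, and let $U^*$ be the last of these under $\prec$. Let $F\subseteq J$ be the interval spanned by $U^*$ and $\mathrm{pa}(U^*)$, and let $O$ be the codes outside $F$.

For each such member $U$, every earlier unit meeting $F$ belongs to $\mathrm{pa}(U)$. Hence

$$\iota_U\le\mathrm{MI}(Y_U;O\mid Y_{\mathrm{pa}(U)},Y_{\mathcal A}).$$

The sets $\mathrm{pa}(U)$ are initial segments of the group under $\prec$, and each anchor lies either inside or outside $F$. The chain rule and Lemma 7(b) thus bound the sum of these $\iota_U$ by $2\log B$.

Let $b_j$ be the number of units of grade at least $j$ contained in $J$. They meet at most $b_j/g+2$ of the $j$-groups, and $\sum_j2^{j+1}b_j\le4|J|$. Therefore

$$\sum_{U\in\mathcal U(J)}|U|\,\iota_U\le2\log B\sum_{2^j\le|J|/g^2}2^{j+1}\Big(\frac{b_j}g+2\Big)\le\frac{10|J|\log B}{g}.$$

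By Cauchy–Schwarz, the first terms in (4), weighted by $|U|$, sum to at most $\sqrt5\,\delta|J|$. Averaged over the anchors, the weighted second terms sum to $|J|s(J)$. The acceptance rule gives

$$\sum_J|J|s(J)\le(2\delta+12\tau)T+|\Xi|.$$

Combining this with (1), (3) and Lemma 10, and using $2\gamma\le\tau$, the expected length of disagreement from pinning is at most

$$\big((2+\sqrt5)\delta+25\tau\big)T.\tag{5}$$

**Compression.** Fix a maximal accepted node $K$. Let $\alpha$ be the total variation distance between the true law of $(Y_K,V)$ and $Q$.

By Lemma 9 and Proposition 4, the fitted chain is within expected distance $3\tau$ of the law of $V$. Mixing in the average entries costs at most $m\beta=\tau$. Rounding multiplies each path weight by a factor in $[e^{-\tau},1]$, so it changes the posterior by at most $\tau$. Hence $\mathbb E\alpha\le5\tau$.

Apply Lemma 8 to all summaries in time order, with $S$ the vector of new codes. For the $i$th child of $K$, use $\sigma(O,Y_K,V_{<i})$, where $O$ now consists of all summaries and codes outside $K$.

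Under $Q$, the outputs are independent given the path. By Lemma 7(a), the disagreement probability on this child is at most

$$\sqrt{\mathrm{MI}(V_i;O\mid Y_K,V_{<i})/2}+2\alpha .$$

By Lemma 7(b), these $m$ information terms sum to at most $2\log B$. The expected length of disagreement in $K$ is therefore at most

$$\big(\sqrt{\log B/m}+10\tau\big)|K|\le11\tau|K|.$$

Adding (5), the increase in $\mathbb E\Delta$ is at most $(2+\sqrt5)\delta+36\tau\le6\delta$. ∎

### A.4 Proof of Proposition 6

Let $Z_0$ be constant. For an interval $F=[s,t]$, define

$$\Pi_F:L^2(Z_t)\to L^2(Z_{s-1}),\qquad \Pi_Ff=\mathbb E[f(Z_t)\mid Z_{s-1}].$$

This is a Hilbert–Schmidt contraction. Its singular values $1=\sigma_1(F)\ge\sigma_2(F)\ge\cdots$, padded with zeros, satisfy

$$R(F):=R(Z_{s-1},Z_t)=\sum_i\sigma_i(F)^2\le B.$$

Set $\mu_k(F)=-\sum_{i\le k}\log\sigma_i(F)\in[0,\infty]$. Call $F$ **$k$-persistent** if $\mu_k(F)\le\Lambda$. Every interval is $1$-persistent.

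The operators of adjacent intervals compose. Horn (1950) proved that, for compact operators,

$$\prod_{i\le k}\sigma_i(\Pi\Pi')\le\prod_{i\le k}\sigma_i(\Pi)\,\sigma_i(\Pi').$$

Thus $\mu_k$ is superadditive and increases under inclusion.

If $|F|\ge2$, then $\Pi_F$ is a product of two operators of Hilbert–Schmidt norm at most $\sqrt B$. Consequently

$$\sum_i\sigma_i(F)\le B,\qquad\text{and so}\qquad\mu_k(F)\ge k\log(k/B),\tag{6}$$

by the inequality of arithmetic and geometric means.

**Lemma 11.** *Let $F\subseteq J$ be intervals with $|F|\ge2$, $\mu_k(J)\le\tau^2$ and $\mu_{k+1}(F)>\Lambda$. Let $C$ be the latent state just before $J$. Suppose $W$ and $W'$ are obtained by independent kernels from the observations in $J$ before and after $F$ respectively. Then $\mathrm{dep}(W';W\mid C)\le\tau$.*

*Proof.* Since $\sigma^2\ge1+2\log\sigma$, we have $R(J)\ge k-2\tau^2$. Since $\mu_k(F)\le\tau^2$, we have $\sigma_{k+1}(F)\le e^{\tau^2-\Lambda}$. By (6),

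$$R(F)\le k+Be^{\tau^2-\Lambda}\le k+2\tau^2 .$$

Write $F=[s,t]$, and let $F'=[\min J,t]$. The density of $Z_t$ given $C$, relative to the law of $Z_t$, is the conditional expectation given $C$ of its density given $Z_{s-1}$. The mean squared $L^2$ distance between these two densities is therefore

$$R(F)-R(F')\le R(F)-R(J)\le4\tau^2.$$

By Cauchy–Schwarz, $\mathrm{dep}(Z_t;Z_{s-1}\mid C)\le\tau$. Given $C$, the variables $W,Z_{s-1},Z_t,W'$ form a Markov chain, so data processing completes the proof. ∎

*Proof of Proposition 6.* For the analysis, we maintain an exceptional set $\Omega\subseteq[T]$ with the following property before stage $k$:

$$\text{every open }(k+1)\text{-persistent node is contained in }\Omega.\tag{7}$$

By (6), no open node is $(D+1)$-persistent. We can therefore start with $\Omega=\varnothing$.

**Updating the exceptional set.** Let $\Omega^+$ be the union of the nodes that have a child contained in $\Omega$. Considering the maximal such nodes gives $|\Omega^+|\le m|\Omega|$.

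Call a unit **bad** if one of its retained blocks lies in $\Omega^+$. Bad units have total length at most $4g^2m|\Omega^+|$.

Call $U$ **tainted** if $U$ or a member of $\mathrm{pa}(U)$ is bad. A bad unit $U'$ taints at most $g$ units of each grade up to its own. These have total length at most $4g|U'|$.

Let $\Gamma$ be the union of $\Omega$, $\Xi$ and the tainted units. Let $\Omega'$ be the union of the nodes $K$ with $|K\cap\Gamma|\ge|K|/(mg^2)$. Considering maximal nodes again,

$$|\Omega'|\le mg^2|\Gamma|\le mg^2\big(|\Xi|+17g^3m^2|\Omega|\big).\tag{8}$$

We claim that every open $k$-persistent node $K\not\subseteq\Omega'$ is accepted. This gives (7) for the next stage, with $\Omega'$ in place of $\Omega$.

Each child $J$ of such a node satisfies $|J\cap\Gamma|<|J|/g^2$. In particular, $J\not\subseteq\Omega$ and $|\hat s(J)-s(J)|\le12\tau$. By superadditivity, at most $\Lambda/\tau^2\le\tau m$ children have $\mu_k(J)>\tau^2$. Fix one of the other children $J$, and let $C$ be the latent state just before it.

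**Separating the units.** Draw $U$ and $\mathcal A$ as in the definition of $s(J)$. With probability at least $1-\tau$, none of these units is tainted. Work on this event. If $U$ is void or is an anchor, it contributes zero to the score, so assume it is neither.

Write $W=(Y_{\mathrm{pa}(U)},Y_{\mathcal A})=(W_-,W_+)$, according to whether the units lie to the left or to the right of $U$. If there is a unit on the left, then the buffer immediately before $U$ lies in $J$ and contains an open node $F_0$.

In that case $J$ is open and not contained in $\Omega$, so by (7) it is not $(k+1)$-persistent. Let $F\subseteq J$ be the smallest node containing $F_0$ that is not $(k+1)$-persistent. If $F\ne F_0$, the child of $F$ containing $F_0$ is open and $(k+1)$-persistent, so (7) gives $F\subseteq\Omega^+$.

Thus $F$ is a union of blocks that lies either in the buffer or in $\Omega^+$. It contains no retained block of the units under consideration, since none of them is bad. It therefore separates the blocks of $W_-$ from those of $Y_U$. The same argument applies on the right. Lemma 11 gives

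$$\mathrm{dep}(Y_U;W_-\mid C)\le\tau,\qquad\mathrm{dep}\big(W_+;(W_-,Y_U)\mid C\big)\le\tau.$$

The joint law is thus within $2\tau$ of one under which $W_-$, $Y_U$ and $W_+$ are independent given $C$. By Lemma 7(a), $\mathrm{dep}(Y_U;W\mid C)\le8\tau$. Convexity and the triangle inequality now yield

$$\begin{aligned}\mathrm{dep}(Y_U;Y_{\mathrm{pa}(U)}\mid Y_{\mathcal A})&\le\mathrm{dep}(Y_U;W\mid C)+\mathrm{dep}(Y_U;Y_{\mathcal A}\mid C)+\mathrm{dep}(Y_U;C\mid Y_{\mathcal A})\\&\le16\tau+\sqrt{\mathrm{MI}(Y_U;C\mid Y_{\mathcal A})/2}.\end{aligned}$$

**Averaging over the anchors.** Let $U_1,\dots,U_g$ be independent random units of $J$. Since the number of anchors is uniform on $\{0,\dots,g-1\}$, the chain rule and H1 give

$$\mathbb E_{U,\mathcal A}\,\mathrm{MI}(Y_U;C\mid Y_{\mathcal A})=\frac1g\,\mathbb E\,\mathrm{MI}(Y_{U_1},\dots,Y_{U_g};C)\le\frac{\log B}{g}.$$

Including the tainted event, we obtain $s(J)\le17\tau+\delta$. The average of $\hat s$ over all children of $K$ is therefore at most

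$$\tau+(17\tau+\delta)+12\tau\le2\delta .$$

So $K$ is accepted, as claimed.

**Conclusion.** By (8) and Lemma 10, $\mathbb E|\Omega'|\le g^{18}(\gamma T+\mathbb E|\Omega|)$. After $D$ stages, the exceptional set has expected size at most $2g^{18D}\gamma T\le\tau T$. It then contains every open $1$-persistent node, and hence every root that is not a block. ∎

### A.5 Proof of Proposition 3

Let $p=10\varepsilon$, and draw $M$ independent uniform words $w_1,\dots,w_M\in\{0,1\}^T$. Consider a latent state that never changes. With probability $1-p$ it equals $0$ and emits the all-zero word. Otherwise it is uniform on $[M]$, and state $i$ emits $w_i$. This model satisfies

$$R(Z_{t-1},Z_t)\le M+1,\qquad\mathrm{MI}(Z_{t-1};Z_t)\le\log2+p\log M.$$

Suppose $n\le M/(2p)$. The set $E\subseteq[M]$ of states absent from the sample satisfies $\mathbb E|E|\ge M/2$. The function

$$f(x)=\max_{i\in E}\big(1/4-\bar d(x,w_i)\big)_+,$$

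taken to be zero if $E$ is empty, is $1$-Lipschitz. Its mean under $\mathcal D$ is at least $p|E|/(4M)$.

Given the sample and its states, the unseen words remain independent and uniform. By Hoeffding's inequality, the mean of $f$ under any estimator has expectation at most $Me^{-T/8}$. The risk, averaged over the words, is therefore at least $p/8-Me^{-T/8}$. This exceeds $\varepsilon$ for large $T$.

Hence $n>M/(20\varepsilon)$. Take $M=B-1$ for the first claim and $M=\lfloor(B/2)^{1/p}\rfloor$ for the second. ∎
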